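# Strong stability for polyhedral stationarity concepts without constraint qualifications

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study strong stability, in the sense of Kojima, for the generalized equation $\nabla f(x)\in DF(x)^{\mathrm t}\Theta(F(x))$ with $\mathcal C^2$ data. The mapping $\Theta$ is assumed to be *polyhedral*: locally, its graph is a finite union of products of two mutually orthogonal, relatively open polyhedral cones. This covers the usual stationarity concepts for complementarity, vanishing and switching constraints. We characterize strong stability for every such mapping, assuming neither a constraint qualification nor nondegeneracy. If $\Theta$ has a closed graph or closed convex values, all conditions are stated explicitly in the first and second derivatives at the point. Otherwise, one first-order condition refers to a neighbourhood of these derivatives. For S-stationary points of programmes constrained by a finite union of polyhedra, we derive a simpler characterization. It contains the theorem of Günzel, Hernández Escobar and Rückmann on weakly nondegenerate points of programmes with complementarity constraints.

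**KEYWORDS** Strong stability; generalized equations; disjunctive programmes; complementarity constraints; S-stationarity

## 1. Introduction

The subject of this paper is the generalized equation

$$\nabla f(x)=DF(x)^{\mathrm t}\theta\quad\text{for some }\theta\in\Theta(F(x)),\tag{1}$$

where $f\in\mathcal C^2(\mathbb R^n,\mathbb R)$, $F\in\mathcal C^2(\mathbb R^n,\mathbb R^m)$ and $\Theta\colon\mathbb R^m\rightrightarrows\mathbb R^m$ is cone-valued. Its solutions are called *stationary points*. This framework is taken from [2]. Our motivation is the disjunctive programme

$$\min f(x)\quad\text{s.t.}\quad F(x)\in D,\tag{2}$$

where $D$ is a finite union of convex polyhedra [5]. It includes mathematical programmes with complementarity constraints (MPCC) [4], vanishing constraints [6] and switching constraints [7]. Each of these classes has several stationarity concepts, which correspond to different choices of $\Theta$.

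A stationary point is *strongly stable* if it persists, stays locally unique and moves continuously under all $\mathcal C^2$-small perturbations of $(f,F)$. Kojima [3] defined this property for standard nonlinear programmes and expressed it through derivatives at the point, see also [8]. Under the respective linear independence constraint qualification, such characterizations are known for C-stationary points of MPCC [9], for M- and S-stationary points of MPCC [10], and for switching and cardinality constraints [7, 11]. In [12], C-stationary points are treated under a condition of Mangasarian–Fromovitz type. For (2), sufficient conditions for upper Lipschitz and Hölder estimates are given in [13].

The closest earlier work is that of Günzel, Hernández Escobar and Rückmann [1] on *weakly nondegenerate* S-stationary points of MPCC. They show that the constraint qualification M-MFCQ is necessary for the strong stability of such points. Their main result [1, Theorem 5.4] characterizes strong stability when M-MFCQ holds and linear independence fails.

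We extend that result with three aims:

- To characterize strong stability for every polyhedral mapping $\Theta$ (Definition 3.1), without a constraint qualification or nondegeneracy (Theorem 5.3). The characterization is explicit if $\Theta$ has a closed graph or closed convex values. For other mappings, one first-order condition remains a neighbourhood condition.
- To identify what replaces the Mangasarian–Fromovitz condition, which is not necessary in this generality (Example 5.4).
- To obtain a characterization of the same form as [1, Theorem 5.4] for all S-stationary points of all programmes (2) (Theorem 6.6).

Several of our tools have classical origins. Condition (U1) below is modelled on the critical face condition of Dontchev and Rockafellar [14]. Limits of pairs of stationary points with nonunique multipliers were analysed by Klatte and Kummer [15]. Our existence proof uses the idea of crossing generic singularities one at a time, which comes from one-parametric optimization [16, 17].

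Section 2 provides notation and auxiliary results. Section 3 introduces polyhedral concepts and the conditions of our characterization. Their necessity is proved in Section 4 and their sufficiency in Section 5. Section 6 deals with S-stationary points.

## 2. Preliminaries

For a cone $K$, let $K^*=\{a\mid\langle a,y\rangle\ge0,\ y\in K\}$. Relative interiors are denoted by $\operatorname{ri}$, and $A^{-1}(K)$ is a preimage. Polyhedral cones are closed and convex unless stated otherwise. For a symmetric matrix $H$ and a subspace $T$, let $H|_T$ be the restricted quadratic form in an orthonormal basis. On $T=\{0\}$ it is positive definite with determinant $1$.

Fix $\Theta$ and call $P=(f,F)$ a *problem*. Throughout, $\bar x$ is a stationary point for $\bar P=(\bar f,\bar F)$. After translations, we assume $\bar x=0$ and $\bar F(0)=0$. Put

$$A=D\bar F(0),\qquad g=\nabla\bar f(0),\qquad H(\theta)=D^2\bar f(0)-\sum_i\theta_iD^2\bar F_i(0).$$

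Let $V_\delta$ be the closed ball of radius $\delta$ around $0$. Let $\|P\|_\delta$ be the largest absolute value on $V_\delta$ of the components of $P$ and their partial derivatives up to order two.

The *jet* of $P$ at $x$ is $j_P(x)=(F(x),DF(x),\nabla f(x))\in\mathbb R^\nu$, where $\nu=m+mn+n$. Thus, $x$ is stationary if and only if $j_P(x)$ belongs to

$$J=\{(y,B,b)\mid b\in B^{\mathrm t}\Theta(y)\}.$$

Let $\bar j=(0,A,g)$. For $j=(y,B,b)$, the problem

$$P^j=\big(\bar f(x)+\langle b-g,x\rangle,\ \bar F(x)+y+(B-A)x\big)$$

has the jet $j$ at $0$.

**Definition 2.1 ([2, 3]):** The point $\bar x$ is *weakly stable* if there exist $\delta,\varepsilon>0$ such that each $P$ with $\|P-\bar P\|_\delta\le\varepsilon$ has exactly one stationary point $x(P)$ in $V_\delta$. It is *strongly stable* if, in addition, $x(P)\to\bar x$ as $\|P-\bar P\|_\delta\to0$.

**Lemma 2.2:** *For each $t_0>0$ there is $\kappa>0$ with the following property. Given $x$, $t\in(0,t_0]$ and $(u,E,v)\in\mathbb R^\nu$, there is a smooth perturbation $p$, with support in the open ball of radius $t$ around $x$, such that $j_p(x)=(u,E,v)$ and*

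$$\|p\|_\delta\le\kappa\big(t^{-2}\|u\|+t^{-1}\|E\|+t^{-1}\|v\|\big)\quad\text{for all }\delta.$$

**Proof:** Let $\chi$ be smooth, equal to one near $0$ and supported in the open unit ball. Take $p(\xi)=\chi((\xi-x)/t)\,\big(\langle v,\xi-x\rangle,\ u+E(\xi-x)\big)$. ∎

Hölder estimates with exponent $1/2$ are known under second-order conditions [13, 18]. In our setting, such an estimate follows from uniqueness alone.

**Theorem 2.3:** *Let $\Theta$ be arbitrary. Assume that each $P$ with $\|P-\bar P\|_\delta\le\varepsilon$ has at most one stationary point in $V_\delta$. Then, there is $c>0$ such that*

$$\|x-x'\|\le c\,\|P-P'\|_\delta^{1/2}$$

*whenever $P,P'$ are within $\varepsilon/2$ of $\bar P$ and $x,x'\in V_\delta$ are stationary for $P,P'$, respectively. In particular, weak and strong stability are equivalent.*

**Proof:** Let $t=\|x-x'\|\in(0,2\delta]$. Apply Lemma 2.2 at $x'$ to $j_{P'}(x')-j_P(x')$. Both $x$ and $x'$ are stationary for $P+p$. Hence, $\varepsilon/2<\|p\|_\delta\le\kappa't^{-2}\|P-P'\|_\delta$ for a constant $\kappa'$. ∎

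A $\mathcal C^2$ function on a ball extends to $\mathbb R^n$ with its norm increased by at most a fixed factor. Therefore, the radius $\delta$ in the definition of strong stability may be decreased at will. In particular, only the part of $J$ near $\bar j$ matters.

**Lemma 2.4:** *If $\bar x$ is strongly stable, then $J$ and $\operatorname{cl}J$ coincide near $\bar j$, and $\mathbb R^n\times J$ is a topological manifold of dimension $\nu$ near $(0,\bar j)$.*

**Proof:** For $j$ near $\bar j$, we have $j\in J$ if and only if $x(P^j)=0$. The function $j\mapsto x(P^j)$ is continuous by Theorem 2.3, which gives the first claim. The mapping $(x,j)\mapsto(x,j_{P^j}(x))$ is a $\mathcal C^1$ diffeomorphism of $\mathbb R^{n+\nu}$. It takes the graph of this function onto a neighbourhood of $(0,\bar j)$ in $\mathbb R^n\times J$. ∎

Next, we collect facts on polyhedral cones. By Hoffman's error bound, if $z^i\in Z_i$ and $\zeta^k\in Z_1-Z_2$ tends to $z^1-z^2$, then $\zeta^k=z^{k,1}-z^{k,2}$ with $Z_i\ni z^{k,i}\to z^i$.

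**Lemma 2.5:** *Let $N,Y$ be polyhedral cones, $\mu\in N$, $w\in Y$, $\langle\mu,w\rangle=0$ and $q\ne0$. The following two conditions are equivalent:*

(i) *$q\langle a,y\rangle\le0$ for all $(a,y)\in N\times Y$ near $(\mu,w)$.*

(ii) *It holds that*

$$\begin{aligned}&q\langle a,w\rangle\le0,\quad q\langle\mu,y\rangle\le0,&&a\in N,\ y\in Y,\\&q\langle a,y\rangle\le0,&&a\in N\cap w^\perp,\ y\in Y\cap\mu^\perp.\end{aligned}\tag{3}$$

**Proof:** (i) ⟹ (ii). Test $(\mu+sa,w)$, $(\mu,w+sy)$ and $(\mu+sa,w+sy)$ for small $s>0$.

(ii) ⟹ (i). After replacing $(N,\mu)$ by $(qN,q\mu)$, assume $q=1$. Represent $a\in N$ by generators of $N$ and collect those orthogonal to $w$. This gives $a=a^0+a^1$ with $a^0\in N\cap w^\perp$ and $\|a^1\|\le c|\langle a,w\rangle|$, where $c$ is independent of $a$. Likewise, $y=y^0+y^1$ with $y^0\in Y\cap\mu^\perp$ and $\|y^1\|\le c|\langle\mu,y\rangle|$. Then,

$$\langle a,y\rangle\le\langle a^1,y\rangle+\langle a^0,y^1\rangle\le-|\langle a,w\rangle|(1-c\|y-w\|)-|\langle\mu,y\rangle|(1-c\|a^0-\mu\|).$$

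Since $a^0\to\mu$ as $a\to\mu$, (i) follows. ∎

Note that (3) only has to be checked on generators.

**Theorem 2.6 (Robinson [19, Theorem 4.3]):** *Let $H$ be symmetric and let $Q\subset\mathbb R^n$ be a nonempty convex polyhedron with normal cone mapping $N_Q$. The following two conditions are equivalent:*

(i) *For each $v$, the inclusion $v\in Hd+N_Q(d)$ has at most one solution $d$.*

(ii) *The determinants $\det H|_T$, where $T$ runs through the subspaces parallel to the nonempty faces of $Q$, have the same nonzero sign.*

In [19], (i) is replaced by the normal map being a homeomorphism. This is equivalent: (i) says that this piecewise affine map is injective, and then its image is both open and closed.

## 3. Polyhedral stationarity concepts and basic chambers

A *fan* is a finite family of polyhedral cones that contains all their nonempty faces and in which any two members meet in a common face.

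**Definition 3.1:** The mapping $\Theta$ is *polyhedral* if there are fans $\mathcal Y,\mathcal N$ in $\mathbb R^m$ such that $\operatorname{gr}\Theta$ is a union of sets $\operatorname{ri}Y\times\operatorname{ri}N$ with $Y\in\mathcal Y$, $N\in\mathcal N$ and $Y\perp N$.

From now on, $\Theta$ is polyhedral. It suffices that this holds near $\bar F(\bar x)$, and the graph need not be closed.

Every concept defined by the signs of the components of $(F(x),\theta)$, together with $F_i(x)\theta_i=0$ for all $i$, is polyhedral. For both fans one takes the faces of the orthants. Examples are W-, A-, C-, M- and S-stationarity for MPCC, T-stationarity for vanishing constraints and W-stationarity for switching constraints. Additional equalities and inequalities are allowed. Further examples appear in Section 6.

**Definition 3.2:** A *cell* is a pair $(Y,N)\in\mathcal Y\times\mathcal N$ with $Y\times N\subset\operatorname{cl}\operatorname{gr}\Theta$. It is a *chamber* if $\dim Y+\dim N=m$, and a *wall* if $\dim Y+\dim N=m-1$. A chamber is *basic* if $\dim N\le n$. A cell is *active* if

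$$\Lambda(N)=\{\theta\in N\mid A^{\mathrm t}\theta=g\}\ne\emptyset.$$

Each cell is a face of the closure of one of the products in Definition 3.1. Hence, $Y\perp N$ for all cells, and all multipliers at a point of $\operatorname{ri}Y$ lie in $Y^\perp$. For a cell, put

$$J(Y,N)=\{(y,B,b)\mid y\in Y,\ b\in B^{\mathrm t}N\}.$$

These sets cover $J$ and are contained in $\operatorname{cl}J$. Since $(B+s\mu b^{\mathrm t})^{\mathrm t}\mu=s\|\mu\|^2b$ whenever $B^{\mathrm t}\mu=0$, we also have

$$y\in Y,\quad\ker B^{\mathrm t}\cap N\ne\{0\}\quad\Longrightarrow\quad(y,B,b)\in\operatorname{cl}J\ \text{ for all }b.\tag{4}$$

Compare the result on Fritz John points in [2, Theorem 3.19].

Let $\Theta^{\mathrm b}$ be the mapping whose graph is the union of the basic chambers, and let $J^{\mathrm b}$ be its set of jets. Fix any $\bar v\in\mathbb R^n$ that lies in none of those subspaces $A^{\mathrm t}(\operatorname{span}N)$, $N\in\mathcal N$, which are proper. Our characterization consists of four groups of conditions.

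**(Q)** $\ker A^{\mathrm t}\cap N=\{0\}$ for every basic chamber $(Y,N)$.

**(U)** Let $(Y_1,N_1)$ and $(Y_2,N_2)$ be any cells, $Y=Y_1-Y_2$ and $N=N_1-N_2$. For all $\theta^2\in\Lambda(N_2)$ and all $d\ne0$ with $Ad\in Y$:

- **(U0)** $\ker A^{\mathrm t}\cap N_1=\{0\}$.
- **(U1)** If $\theta^2\in N_1$, then $H(\theta^2)d\notin A^{\mathrm t}N$.
- **(U2)** If $\theta^1\in\Lambda(N_1)$, $0\ne\mu\in N\cap\ker A^{\mathrm t}$ and $\theta^1-\theta^2\in\mathbb R_+\mu$, then $q=d^{\mathrm t}H\big(\tfrac12(\theta^1+\theta^2)\big)d$ is nonzero and (3) holds with $w=Ad$.

**(E)** The following hold:

- **(E0)** There is an active basic chamber.
- **(E1)** Every active wall $(Y,N)$ with $\dim N<n$ lies in zero or two chambers.
- **(E2)** For every $Y\in\mathcal Y$ with $\dim Y=m-n-1$, there are zero or two active chambers $(Y',N)$ such that $Y$ is a facet of $Y'$ and $\bar v\in A^{\mathrm t}N+\mathbb Rg$.

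**(C)** $J^{\mathrm b}\subset J$ near $\bar j$.

Condition (U) will give uniqueness and (E) will give existence. Second derivatives occur only in (U1) and (U2). Condition (C) holds automatically if $\operatorname{gr}\Theta$ is closed. The next lemma makes it explicit in a second case.

**Lemma 3.3:** *Assume (Q) and that the values of $\Theta$ are closed and convex. Then, (C) holds if and only if the following is true for every active basic chamber $(Y,N)$ and every $y\in Y$. The set $\Theta(y)$ is nonempty, and each $d\ne0$ with $Ad\in\Theta(y)^*$ satisfies one of these conditions:*

(a) *$\langle g,d\rangle>0$.*

(b) *$\langle g,d\rangle=0$, and (3) holds for the cones $N$ and $\Theta(y)^*$ with $q=-1$, $w=Ad$ and every $\mu\in\Lambda(N)$.*

**Proof:** The mapping $\Theta$ has finitely many values, and $\Theta(ty)=\Theta(y)$ for $t>0$. By (Q), condition (C) therefore means that $B^{\mathrm t}\theta\in B^{\mathrm t}\Theta(y)$ for all $(Y,N)$ and $y$ as above, all $B$ near $A$ and all $\theta\in N$ near the compact set $\Lambda(N)$.

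By Farkas' lemma, this inclusion says that $\Theta(y)\neq\emptyset$ and that $\langle\theta,Bd\rangle\ge0$ for all unit vectors $d$ with $Bd\in\Theta(y)^*$. Every $w$ near $Ad$ equals $Bd$ for $B=A+(w-Ad)d^{\mathrm t}$. By compactness, these inequalities hold if and only if $\langle\theta,w\rangle\ge0$ on $N\times\Theta(y)^*$ near each of its points $(\mu,Ad)$ with $\mu\in\Lambda(N)$ and $\|d\|=1$. Since $\langle\mu,Ad\rangle=\langle g,d\rangle$, Lemma 2.5 completes the proof. ∎

In the rest of this section, assume (Q). Then, the multipliers in basic chambers are bounded for jets near $\bar j$. Hence, there is an open ball $\Omega$ around $\bar j$ such that, for every face $(Y,N)$ of a basic chamber, the set $J(Y,N)\cap\operatorname{cl}\Omega$ is closed, and is empty unless $(Y,N)$ is active.

Call $(B,b)$ *regular* if $b\notin B^{\mathrm t}N$ for all $N\in\mathcal N$ with $\dim B^{\mathrm t}N<n$. We single out two types of jets $j=(y,B,b)\in\Omega$ with $y\in\operatorname{ri}Y$, $Y\in\mathcal Y$.

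- *Type I:* $j\in J^{\mathrm b}$, the matrix $B^{\mathrm t}$ is injective on $Y^\perp$, and the unique multiplier lies in $\operatorname{ri}N$, where $(Y,N)$ is a chamber or a wall. Put $p(j)=2$ for a chamber. For a wall, let $p(j)$ be the number of chambers containing it.
- *Type II:* $\dim Y=m-n-1$ and $(B,b)$ is regular. Let $p(j)$ be the number of chambers $(Y',N)$ such that $Y$ is a facet of $Y'$ and $b\in B^{\mathrm t}N$.

These types are related to (E) as follows. Let $(Y,N)$ be an active basic chamber, or a wall as in (E1) that lies in some chamber. Choose $y\in\operatorname{ri}Y$ small, $\theta\in\operatorname{ri}N$ near $\Lambda(N)$, and $B$ near $A$ with $B^{\mathrm t}$ injective on $Y^\perp$. Then, $(y,B,B^{\mathrm t}\theta)$ is of type I and arbitrarily close to $\bar j$. For $Y$ as in (E2), small $y\in\operatorname{ri}Y$ and small $s>0$, the jet $j=(y,A,g+s\bar v)$ is of type II, and $p(j)$ is the number counted in (E2).

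A *book with $p$ pages* is a union of $p$ closed half-spaces of dimension $\nu-n$ glued along their boundary, the *spine*. For $p=0$ it is empty. The number $p$ is a local topological invariant at points of the spine. For $p\ge1$, the product of the book with $\mathbb R^n$ is a manifold if and only if $p=2$. We use dimension and triangulation of semialgebraic sets as in [20].

**Lemma 3.4:** *Assume (Q).*

(i) *Near a jet $j$ of type I or II, the set $J^{\mathrm b}$ is homeomorphic to a book with $p(j)$ pages, with $j$ on the spine if $p(j)\geq1$. The function $p$ is locally constant on the jets of type II.*

(ii) *The semialgebraic set $X$ of all jets in $J^{\mathrm b}\cap\Omega$ of neither type has dimension at most $\nu-n-2$.*

**Proof:** (i) Let $j$ be of type I with multiplier $\theta$. For nearby jets, the multiplier lies in $Y^\perp$, so it is unique and depends continuously on the jet. Thus, $J^{\mathrm b}$ is locally homeomorphic to $\operatorname{gr}\Theta^{\mathrm b}\times\mathbb R^{m\times n}$. Near $(y,\theta)$, the graph is the union of the chambers containing $(Y,N)$. All of them are basic because $\dim Y^\perp\le n$. This gives the claim.

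Let $j$ be of type II. Basic chambers with $j\notin J(Y',N)$ do not contribute near $j$. If $j\in J(Y',N)$, then regularity implies that $\dim N=n$, that $B^{\mathrm t}$ is bijective on $\operatorname{span}N=Y'^\perp$, and that $b\in B^{\mathrm t}(\operatorname{ri}N)$. Hence, $Y$ is a facet of $Y'$, and $J(Y',N)$ agrees with $Y'\times\mathbb R^{mn+n}$ near $j$. Moreover, $Y'$ determines the multiplier and therefore $N$. Thus, different chambers give different pages.

(ii) Fix $Y$ and let $k=\dim Y^\perp$. The condition $y\in\operatorname{ri}Y$ has codimension $k$, which settles the case $k\ge n+2$. For $k=n+1$, nonregularity adds at least one to the codimension.

Let $k\le n$. If $B^{\mathrm t}$ has rank $r<k$ on $Y^\perp$, then this rank condition and $b\in B^{\mathrm t}Y^\perp$ give a total codimension of $k+(n-r)(k-r)+(n-r)\ge n+2$. The remaining jets of $X$ lie in sets $J(Y,N)$ with $\dim Y+\dim N\le m-2$. These have dimension at most $m-2+mn=\nu-n-2$. ∎

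The next lemma explains why a single vector $\bar v$ and the single matrix $A$ suffice in (E2).

**Lemma 3.5:** *If (Q), (E1) and (E2) hold, then $p(j)$ is even for every jet of type I or II.*

**Proof:** For type I, this is (E1). For $\dim Y=m-n-1$, let $M_Y=\{(y,B,b)\in\Omega\mid y\in\operatorname{ri}Y\}$. Each $M_Y$ is a connected manifold of dimension $\nu-n-1$ and is disjoint from the closures of the others.

Triangulate $\operatorname{cl}\Omega$ compatibly with $\Omega$, $J^{\mathrm b}$, $X$ and all $M_Y$. Let $\Gamma$ be the sum modulo $2$ of the $(\nu-n)$-simplices in $J^{\mathrm b}$. Consider an open $(\nu-n-1)$-simplex in $\Omega$, and use Lemma 3.4. If the simplex lies in no $M_Y$, then it misses $J^{\mathrm b}$ or consists of jets of type I, so its coefficient in $\partial\Gamma$ is zero. If it lies in some $M_Y$, then its coefficient is $p(j)$ modulo $2$ for each of its jets $j$ of type II.

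Since $\partial\partial\Gamma=0$, adjacent top-dimensional simplices of $M_Y$ have equal coefficients. By connectedness, the coefficient is constant on $M_Y$. Jets of type II are dense in $M_Y$ and $p$ is locally constant on them. Hence, $p$ has the same parity at all of them, and it is even by (E2). ∎

## 4. Necessary conditions for strong stability

**Lemma 4.1:** *If $\bar x$ is strongly stable, then (Q), (E) and (C) hold, and $J=\operatorname{cl}J=J^{\mathrm b}$ near $\bar j$.*

**Proof:** Suppose that a basic chamber $(Y,N)$ violates (Q). Then, $A^{\mathrm t}Y^\perp\ne\mathbb R^n$. Choose $y\in\operatorname{ri}Y$ small and $b\notin A^{\mathrm t}Y^\perp$ near $g$. By (4), we get $(y,A,b)\in\operatorname{cl}J\setminus J$, contrary to Lemma 2.4. Thus, (Q) holds.

The dimension of $J(Y,N)$ is at most $\dim Y+mn+\min\{\dim N,n\}$. This is less than $\nu-n$ unless $(Y,N)$ is a basic chamber. Hence, $(J\setminus J^{\mathrm b})\cap\Omega$ is a relatively open subset of $J$ of dimension less than $\nu-n$. By Lemma 2.4, it is empty near $\bar j$. Since $J^{\mathrm b}\subset\operatorname{cl}J$, the three sets coincide near $\bar j$. This gives (C) and (E0).

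Finally, Lemmas 2.4 and 3.4 yield $p(j)\in\{0,2\}$ for all jets of type I or II near $\bar j$. This gives (E1) and (E2). ∎

To treat (U), we compare two points. Let $x^{k,1}\ne x^{k,2}$ tend to $0$, and let $\|P^k-\bar P\|_{\delta_k}\to0$, where $V_{\delta_k}$ contains both points. Let $\theta^{k,i}\to\theta^i$ and put

$$t_k=\|x^{k,1}-x^{k,2}\|,\qquad d^k=\frac{x^{k,1}-x^{k,2}}{t_k},\qquad z^k=\frac{\theta^{k,1}-\theta^{k,2}}{t_k},$$

$$B_k=\tfrac12\big(DF^k(x^{k,1})+DF^k(x^{k,2})\big),\qquad r^{k,i}=\nabla f^k(x^{k,i})-DF^k(x^{k,i})^{\mathrm t}\theta^{k,i}.$$

Assume $d^k\to d$ and let $H=H(\frac12(\theta^1+\theta^2))$. On the segments joining the two points, the second derivatives of $P^k$ converge uniformly to those of $\bar P$ at $0$. Therefore,

$$\frac{F^k(x^{k,1})-F^k(x^{k,2})}{t_k}=B_kd^k+o(t_k),\qquad\frac{r^{k,1}-r^{k,2}}{t_k}=Hd-B_k^{\mathrm t}z^k+o(1).\tag{5}$$

The first formula is the trapezoidal rule. The second uses the identity

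$$M_1^{\mathrm t}a^1-M_2^{\mathrm t}a^2=\tfrac12(M_1-M_2)^{\mathrm t}(a^1+a^2)+\tfrac12(M_1+M_2)^{\mathrm t}(a^1-a^2).$$

**Lemma 4.2:** *If (U1) or (U2) fails for two cells, then there are problems $P^k$, with $\|P^k-\bar P\|_\delta\to0$ for every $\delta$, and points $x^{k,1}\ne x^{k,2}$ tending to $0$ such that $j_{P^k}(x^{k,i})\in J(Y_i,N_i)$. In particular, (U1) and (U2) are necessary for strong stability.*

**Proof:** Normalize $\|d\|=1$, and put $\theta^1=\theta^2$ in the case of (U1). We first find $t_k\to0^+$, $w^k\in Y$, $z^k\in N$ and $A_k\to A$ with

$$A_kd=w^k,\qquad A_k^{\mathrm t}z^k=Hd,\qquad t_kz^k\to\theta^1-\theta^2.\tag{6}$$

If $Hd=A^{\mathrm t}z$ with $z\in N$ violates (U1), take $A_k=A$, $w^k=Ad$, $z^k=z$ and $t_k=1/k$.

If (U2) fails, there are $(\mu^k,w^k)\in N\times Y$ tending to $(\mu,Ad)$ and $s_k\to0^+$ with $\langle\mu^k,w^k\rangle=s_kq$. For $q\ne0$ this follows from Lemma 2.5, and for $q=0$ we take $(\mu^k,w^k)=(\mu,Ad)$. Write $\theta^1-\theta^2=\gamma\mu$ with $\gamma\ge0$, and define

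$$A_k'=A+(w^k-Ad)d^{\mathrm t},\qquad e^k=s_kHd-(A_k')^{\mathrm t}\mu^k,\qquad A_k=A_k'+\frac{\mu^k(e^k)^{\mathrm t}}{\|\mu^k\|^2}.$$

Then, $e^k\to0$ and $\langle e^k,d\rangle=0$. Hence, (6) holds with $z^k=\mu^k/s_k$ and $t_k=(\gamma+1/k)s_k$.

By Hoffman's bound, write

$$t_kz^k=\theta^{k,1}-\theta^{k,2},\qquad t_kw^k=y^{k,1}-y^{k,2}$$

with $N_i\ni\theta^{k,i}\to\theta^i$ and $Y_i\ni y^{k,i}\to0$. Let $x^{k,1}=-x^{k,2}=t_kd/2$ and

$$F^k(x)=\bar F(x)+u^k+(A_k-A)x,\qquad f^k(x)=\bar f(x)+\langle v^k,x\rangle.$$

Here, $u^k\to0$ and $v^k\to0$ are chosen so that $F^k(x^{k,2})=y^{k,2}$ and $r^{k,2}=0$. By the symmetry of the two points, $B_k=A_k+o(t_k)$. Since $t_kz^k$ is bounded, (5) and (6) give

$$F^k(x^{k,1})=y^{k,1}+o(t_k^2),\qquad r^{k,1}=o(t_k).$$

Lemma 2.2, applied at $x^{k,1}$ with radius $t_k$, removes both errors by perturbations that tend to zero and leave the jet at $x^{k,2}$ unchanged. The last assertion follows from Lemma 2.4. ∎

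For (U0), we need one more step.

**Lemma 4.3:** *Let $\bar x$ be strongly stable, $(y,A,g)\in\operatorname{cl}J$ and $0\ne\mu\in\ker A^{\mathrm t}$. Then, there are an active basic chamber $(Y,N)$ with $y\in Y$ and a point $y'\in Y$ such that $\langle\mu,y'-y\rangle>0$.*

**Proof:** By scaling, assume that $y$ is small. Then, $0$ is the stationary point of $(\bar f,\bar F+y)$. Let $s_k\to0^+$ and let $x^k\to0$ be the stationary point of $(\bar f,\bar F+y+s_k\mu)$. By Lemma 4.1, along a subsequence there is a basic chamber $(Y,N)$ with

$$y^k=\bar F(x^k)+y+s_k\mu\in Y$$

and with multipliers $\theta^k\in N$ tending to some $\theta\in\Lambda(N)$. In particular, $y\in Y$.

Suppose that $s_k=o(\|x^k\|)$ and $x^k/\|x^k\|\to d$ along a further subsequence. Then,

$$Ad=\lim\frac{y^k-y}{\|x^k\|}\in Y-Y,\qquad H(\theta)d=\lim\frac{A^{\mathrm t}(\theta^k-\theta)}{\|x^k\|}\in A^{\mathrm t}(N-N),$$

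which contradicts (U1). Hence, $x^k=O(s_k)$. As $A^{\mathrm t}\mu=0$, we obtain $\langle\mu,y^k-y\rangle=s_k\|\mu\|^2+O(s_k^2)>0$ for large $k$. ∎

**Theorem 4.4:** *If $\bar x$ is strongly stable, then (Q), (U), (E) and (C) hold.*

**Proof:** Only (U0) remains. Suppose that $(Y_2,N_2)$ is active, $0\ne\mu\in N_1\cap\ker A^{\mathrm t}$, $\|d\|=1$ and $Ad=y^1-y^2$ with $y^i\in Y_i$. Then, $\langle\mu,y^2\rangle=0$. Put $e=\frac12D^2\bar F(0)[d,d]$.

Apply Lemma 4.3 to $y^2$ and to $\mu$ or $-\mu$, and scale $y'$. This gives an active chamber $(Y',N')$ with $y^2\in Y'$ and a point $c\in Y'$ with $\langle\mu,c\rangle=\langle\mu,e\rangle$. For small $t>0$, let

$$F_t(x)=\bar F(x)+ty^1-t\langle d,x\rangle(c-e).$$

Then,

$$F_t(0)\in Y_1,\qquad DF_t(0)^{\mathrm t}\mu=0,\qquad F_t(-td)=ty^2+t^2c+o(t^2).$$

Choose $\theta\in\Lambda(N')$ and add a linear function to $\bar f$ so that its gradient at $-td$ becomes $DF_t(-td)^{\mathrm t}\theta$. Remove the error $o(t^2)$ by Lemma 2.2 with radius $t$. The resulting problems tend to $\bar P$. Their jets at $-td$ lie in $J(Y',N')$, and their jets at $0$ lie in $\operatorname{cl}J$ by (4). By Lemma 2.4, both points are stationary, which is a contradiction. ∎

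## 5. Characterization of strong stability

**Lemma 5.1:** *Assume (Q) and (U). Then, there is $\delta>0$ with the following property. If $\|P-\bar P\|_\delta\le\delta$ and $x^1,x^2\in V_\delta$ satisfy $j_P(x^1)\in J\cup J^{\mathrm b}$ and $j_P(x^2)\in J^{\mathrm b}$, then $x^1=x^2$.*

**Proof:** Otherwise, take counterexamples $P^k,x^{k,1},x^{k,2}$ for $\delta=1/k$, with multipliers $\theta^{k,i}$. We use the notation of (5) and pass to subsequences freely. We may assume that $(F^k(x^{k,i}),\theta^{k,i})$ lies in a fixed cell $(Y_i,N_i)$, that $(Y_2,N_2)$ is a basic chamber, and that $d^k\to d$. The vectors

$$w^k=\big(F^k(x^{k,1})-F^k(x^{k,2})\big)/t_k\in Y_1-Y_2$$

tend to $Ad$. By (Q), $\theta^{k,2}\to\theta^2\in\Lambda(N_2)$. Hence, (U0) applies and gives $\theta^{k,1}\to\theta^1\in\Lambda(N_1)$. Since $r^{k,i}=0$ and $t_kz^k$ is bounded, (5) yields

$$B_k^{\mathrm t}z^k\to Hd,\qquad\langle z^k,w^k\rangle\to q=d^{\mathrm t}Hd.$$

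If $z^k$ has a bounded subsequence, then $\theta^1=\theta^2$ and $Hd\in A^{\mathrm t}(N_1-N_2)$, contrary to (U1).

Otherwise, $z^k/\|z^k\|\to\mu\in(N_1-N_2)\cap\ker A^{\mathrm t}$ and $\theta^1-\theta^2\in\mathbb R_+\mu$. By (U2) and Lemma 2.5, we have $q\ne0$ and $q\langle z^k,w^k\rangle\le0$ for large $k$. This contradicts $q\langle z^k,w^k\rangle\to q^2$. ∎

**Lemma 5.2:** *Assume (Q), (U) and (E), and let $\delta$ be as in Lemma 5.1. Then, $\bar x$ is strongly stable for $\Theta^{\mathrm b}$, with radius $\delta$.*

**Proof:** In this proof, stationarity refers to $\Theta^{\mathrm b}$. By (E0), $\bar x$ is stationary. By Lemma 5.1 and Theorem 2.3, there is $\varepsilon>0$ such that each $P$ with $\|P-\bar P\|_\delta<\varepsilon$ has at most one stationary point in $V_\delta$, and such a point is interior and has its jet in $\Omega$. Fix such a problem $P$. We have to show that it has a stationary point in $V_\delta$.

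Put $P^{j,s}=P^j+s(P-\bar P)$ and

$$\Pi=\{(j,s)\in\mathbb R^{\nu+1}\mid\|P^{j,s}-\bar P\|_\delta<\varepsilon\}.$$

This set is open and convex. Let $Z\subset\Pi$ consist of the parameters with a stationary point in $V_\delta$. By compactness, $Z$ is closed in $\Pi$. Let $Z_0\subset Z$ consist of those parameters for which the jet of this point lies in $X$.

The mapping $\Psi(x,j,s)=(x,j_{P^{j,s}}(x),s)$ is a $\mathcal C^1$ diffeomorphism, and $Z_0$ lies in the projection of $\Psi^{-1}(\mathbb R^n\times X\times\mathbb R)$. By Lemma 3.4, $Z_0$ is covered by finitely many $\mathcal C^1$ images of manifolds of dimension at most $\nu-1$. Hence, for $\pi\in\Pi\setminus Z_0$, the rays from $\pi$ that meet $Z_0$ form a null set. Any two points of $\Pi\setminus Z_0$ can therefore be joined by two segments avoiding $Z_0$. Thus, $\Pi\setminus Z_0$ is connected, and it is dense in $\Pi$.

Let $\pi\in Z\setminus Z_0$ have the stationary point $x$. By Lemmas 3.4 and 3.5, $J^{\mathrm b}$ has at least two pages at the corresponding jet. Two of them form a topological manifold $M$ of dimension $\nu-n$. Then, $\Psi^{-1}(\mathbb R^n\times M\times\mathbb R)$ is a manifold of dimension $\nu+1$ through $(x,\pi)$. By uniqueness, a neighbourhood of this point in it projects injectively to $\Pi$. By invariance of domain, $\pi$ is an interior point of $Z$.

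So $Z\setminus Z_0$ is open and closed in $\Pi\setminus Z_0$. It is nonempty, since (E0) provides jets $j$ of type I near $\bar j$, and then $(j,0)\in Z\setminus Z_0$. It follows that $Z\supset\Pi\setminus Z_0$, and hence $Z=\Pi$. In particular, $(\bar j,1)\in Z$, as required. ∎

We arrive at the main result.

**Theorem 5.3:** *Let $\Theta$ be polyhedral and let $\bar x$ be stationary for $\bar P$. The following three conditions are equivalent:*

(i) *$\bar x$ is strongly stable.*

(ii) *$\bar x$ is weakly stable.*

(iii) *(Q), (U), (E) and (C) hold.*

*If $\operatorname{gr}\Theta$ is closed, (C) can be omitted. If $\Theta$ has closed convex values, (C) can be replaced by the condition in Lemma 3.3.*

**Proof:** (ii) ⟹ (i) is Theorem 2.3, and (i) ⟹ (iii) is Theorem 4.4.

(iii) ⟹ (ii). By Lemma 5.2, each $P$ sufficiently near $\bar P$ has a $\Theta^{\mathrm b}$-stationary point in $V_\delta$ whose jet is near $\bar j$. By (C), this point is stationary for $\Theta$. By Lemma 5.1, there is no other one in $V_\delta$. ∎

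The generalized Mangasarian–Fromovitz condition of [2] reads $\ker A^{\mathrm t}\cap\Theta(0)\subset\{0\}$. In Theorem 5.3, its role is taken by (Q) and (U0). The next example shows that it may fail at a strongly stable point. It also shows that (C) cannot be dropped in general.

**Example 5.4:** Let $n=1$ and consider the MPCC with $\bar f=0$ and the constraint $\min\{x,x\}=0$. Thus, $A=(1,1)^{\mathrm t}$ and $g=0$. For W-, A-, C-, M- and S-stationarity alike, the basic chambers are

$$(\mathbb R_+e_1,\pm\mathbb R_+e_2),\qquad(\mathbb R_+e_2,\pm\mathbb R_+e_1).$$

They are active and satisfy (Q). No set $Y_1-Y_2$ contains $Ad$ for $d\ne0$, so (U) is void. Each wall $(\mathbb R_+e_i,\{0\})$ lies in two chambers, and the number in (E2) is two.

Hence, $\bar x=0$ is strongly stable for the four closed concepts. For W- and A-stationarity, this is so although $(1,-1)^{\mathrm t}\in\ker A^{\mathrm t}\cap\Theta(0)$. For S-stationarity, (C) fails because $(0,A,b)\in J^{\mathrm b}\setminus J$ for $b<0$.

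## 6. Characterizations for S-stationary points of disjunctive programmes

We now consider (2). Locally, we may assume that $D$ is a finite union of polyhedral cones $D_i$. Let $T_D(y)$ denote its tangent cone. S-stationarity is given by $\Theta^S(y)=T_D(y)^*$ for $y\in D$ and $\Theta^S(y)=\emptyset$ otherwise. M-stationarity is given by $\operatorname{gr}\Theta^M=\operatorname{cl}\operatorname{gr}\Theta^S$.

Both mappings are polyhedral and have the same cells. Indeed, let $\mathcal Y$ be the fan cut out by the hyperplanes defining the $D_i$. Then, $\Theta^S$ is constant on each $\operatorname{ri}Y$, with value in $Y^\perp$. Let $\mathcal N$ be cut out by the hyperplanes defining these values.

Let $C=\operatorname{conv}D$. Note that

$$\Theta^S(0)=C^*,\qquad\Theta^M(y)\subset\Theta^M(0)=\bigcup_{y'}\Theta^S(y').$$

Let $\Lambda^S\subset\Lambda^M$ be the sets of S- and M-multipliers at $\bar x$. We assume $\Lambda^S\neq\emptyset$. *M-MFCQ* means that $\ker A^{\mathrm t}\cap\Theta^M(0)=\{0\}$.

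The *relaxed problem* has the constraint $F(x)\in C$ and the mapping $\Theta^{\mathrm{rel}}(y)=C^*\cap y^\perp$, $y\in C$. For $\theta\in C^*$, put

$$K(\theta)=C\cap\theta^\perp,\qquad T(\theta)=A^{-1}(\operatorname{span}K(\theta)).$$

**Definition 6.1 (cf. [1, Definition 3.5]):** The point $\bar x$ is *weakly nondegenerate* if $D\cap\theta^\perp$ is convex for all $\theta\in\Lambda^S$.

We use a second-order condition of Kojima's type.

**(SO)** One of the following holds:

- (a) $\ker A^{\mathrm t}\cap\operatorname{span}C^*\ne\{0\}$, and $H(\theta)|_{T(\theta)}\succ0$ for all extreme points $\theta$ of $\Lambda^S$.
- (b) $\ker A^{\mathrm t}\cap\operatorname{span}C^*=\{0\}$, so that $\Lambda^S=\{\theta\}$, and the determinants of $H(\theta)$ on the spans of all nonempty faces of $A^{-1}(K(\theta))$ have the same nonzero sign.

The first lemma is Kojima's theorem [3] for an arbitrary polyhedral cone. We derive it from Theorem 5.3.

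**Lemma 6.2:** *Assume $\ker A^{\mathrm t}\cap C^*=\{0\}$. The following three conditions are equivalent:*

(i) *$\bar x$ is strongly stable for $\Theta^{\mathrm{rel}}$.*

(ii) *(U1) and (U2) hold for $\Theta^{\mathrm{rel}}$.*

(iii) *(SO) holds.*

**Proof:** Use the fans of faces of $C$ and $C^*$. The chambers are the pairs $(Y,Y^\triangle)$ with $Y^\triangle=C^*\cap Y^\perp$. Every cell lies in a chamber, and (U) passes to smaller cells, so it suffices to check (U) on chambers. Let $L$ be the lineality space of $C$.

(i) ⟺ (ii). Conditions (Q), (U0) and (C) are clear, so we only need (E). If $\theta$ is an extreme point of the polytope $\Lambda^S$, then $\theta\in\operatorname{ri}K(\theta)^\triangle$ and $A^{\mathrm t}$ is injective on the span of this cone. This gives (E0). A wall has the form $(Y,Y'^\triangle)$ with $Y$ a facet of $Y'$, and it lies in exactly two chambers. This gives (E1).

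In (E2), we count the facets of the $(n+1)$-dimensional cone $Y^\triangle$ that meet $\{\theta\mid A^{\mathrm t}\theta=g+s\bar v\}$. Suppose that this affine space meets $Y^\triangle$. By regularity, it intersects $Y^\perp$ in a line. This line meets the relative boundary of $Y^\triangle$ only transversally and in relative interiors of facets. Its intersection with $Y^\triangle$ is bounded, so it meets exactly two facets.

(ii) ⟹ (iii). Let $\theta\in\Lambda^S$, $K=K(\theta)$, $u\in K$ and $Q=\{d\mid Ad+u\in K\}$. We claim that Theorem 2.6(i) holds for $H(\theta)$ and $Q$. Two solutions $d^1\ne d^2$ would satisfy

$$H(\theta)d^i-v=A^{\mathrm t}a^i,\qquad y^i=Ad^i+u\in K,\qquad a^i\in K^*\cap(y^i)^\perp.\tag{7}$$

Let $Y_i\subset K$ be the smallest face of $C$ containing $y^i$. Then, $\theta\in Y_i^\triangle$. Since $K^*=C^*+\mathbb R\theta$, we also have $a^i+s\theta\in Y_i^\triangle$ for large $s$. Thus, $d^1-d^2$ violates (U1), and the claim follows. If $\ker A^{\mathrm t}\cap\operatorname{span}C^*=\{0\}$, the choice $u=0$ gives (b).

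Otherwise, take $0\ne\mu\in\ker A^{\mathrm t}\cap\operatorname{span}C^*$. For $0\ne d\in A^{-1}(L)$, put $q(\theta)=d^{\mathrm t}H(\theta)d$. Applying (U2) with both cells equal to $(L,C^*)$ shows that $q$ has no zero on the convex set $\Lambda^S$.

To find its sign, let $\operatorname{ri}C^*\ni\theta^k\to\theta\in\Lambda^S$. As $\mu\notin C^*$, there are bounded $s_k>0$ such that $\theta^k+s_k\mu$ lies on the relative boundary of $C^*$. Along a subsequence, $s_k\to s$ and $\theta^k+s_k\mu\in Y_1^\triangle$ for a fixed face $Y_1\ne L$. Hence, $\mu\in Y_1^\triangle-C^*$, and

$$\langle\mu,y\rangle=-\langle\theta^k,y\rangle/s_k<0,\qquad y\in Y_1\setminus L.$$

Apply (U2) to $(Y_1,Y_1^\triangle)$ and $(L,C^*)$ with $\theta^1=\theta+s\mu$ and $\theta^2=\theta$. It gives $q(\theta+s\mu/2)>0$. Consequently, $H(\theta)$ is positive definite on $A^{-1}(L)$ for every $\theta\in\Lambda^S$.

Now choose $u\in\operatorname{ri}K$. Then, $Q$ has the affine hull $T(\theta)$ and the lineality space $A^{-1}(L)$. Take a chain of faces from a minimal face to $Q$, with dimensions increasing by one. By Theorem 2.6, all determinants along the chain are positive. Sylvester's criterion gives (a).

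(iii) ⟹ (ii). In case (b), condition (U2) is void and $\operatorname{im}A+L=\mathbb R^m$. Suppose that $Ad=y^1-y^2$ and $H(\theta)d=A^{\mathrm t}(a^1-a^2)$ violate (U1), where $y^i\in Y_i$ and $\theta,a^i\in Y_i^\triangle$. After adding a common element of $L$ to both $y^i$, we have $y^i=Ad^i$ with $d^1-d^2=d$. This gives (7) with $u=0$, contrary to Theorem 2.6.

In case (a), positive definiteness extends to all $\theta\in\Lambda^S$. Indeed, $H$ is affine, and $T(\theta)\subset T(\theta')$ for each extreme point $\theta'$ that occurs with positive weight in a representation of $\theta$. Let $\theta^i\in\Lambda(Y_i^\triangle)$, $d\neq0$ and $Ad=y^1-y^2$ with $y^i\in Y_i$. From

$$0=\langle\theta^1-\theta^2,Ad\rangle=-\langle\theta^1,y^2\rangle-\langle\theta^2,y^1\rangle$$

we get $d\in T(\frac12(\theta^1+\theta^2))$ and hence $q>0$. Moreover, $\langle a,y\rangle\le0$ on $(Y_1^\triangle-Y_2^\triangle)\times(Y_1-Y_2)$. This proves (U2). It also proves (U1), since $H(\theta^2)d=A^{\mathrm t}a$ would give $q=\langle a,Ad\rangle\le0$ for $\theta^1=\theta^2$. ∎

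**Lemma 6.3:** *If $\bar x$ is weakly nondegenerate, then there is an open set $U\supset\Lambda^S$ such that the graphs of $\Theta^S$, $\Theta^M$ and $\Theta^{\mathrm{rel}}$ coincide in $\mathbb R^m\times U$.*

**Proof:** Let $\bar\theta\in\Lambda^S$ and $K=D\cap\bar\theta^\perp$. Generators of the cones $D_i$ together generate $C$. Every $\theta$ near $\bar\theta$ is positive on those generators that lie outside $K$.

If $\theta\in\Theta^{\mathrm{rel}}(y)$, then $y$ is a nonnegative combination of generators in $K$. Thus, $y\in K\subset D$. Since $T_D(y)\subset C+\mathbb Ry$, we get $\theta\in\Theta^S(y)$.

Conversely, let $\theta\in\Theta^S(y)$. As $\Theta^S$ has finitely many values, all closed, closeness to $\bar\theta$ implies $\bar\theta\in\Theta^S(y)$. Hence, $y\in K$. By convexity, $K-y\subset T_D(y)$. Since $\theta\perp y$, the vector $\theta$ is nonnegative on $K$, and therefore on all generators. So $\theta\in\Theta^{\mathrm{rel}}(y)$. The statement on $\Theta^M$ follows by taking closures. ∎

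**Lemma 6.4:** *If $\bar x$ is strongly stable for $\Theta^S$ or for $\Theta^M$, then M-MFCQ holds.*

**Proof:** Suppose that $0\ne\mu\in\Theta^S(y)\cap\ker A^{\mathrm t}$. By (4), Lemma 4.3 applies to $y$ and $-\mu$. It gives $y'-y\in T_D(y)$ with $\langle\mu,y'-y\rangle<0$, which is impossible. ∎

The next lemma shows that stability forces convexity. We use two standard consequences of M-MFCQ: local minimizers are M-stationary, and the constraint system is metrically regular [21, Theorems 6.12 and 6.14, Example 9.44].

**Lemma 6.5:** *If $\bar x$ is strongly stable for $\Theta^S$, then $\Lambda^M=\Lambda^S$ and $\bar x$ is weakly nondegenerate.*

**Proof:** By Lemma 6.4, M-MFCQ holds. By Lemma 2.4 and scaling,

$$b\in B^{\mathrm t}\Theta^M(y)\ \Longrightarrow\ b\in B^{\mathrm t}\Theta^S(y)\tag{8}$$

for all $y$ and all $(B,b)$ near $(A,g)$. We first prove $\Lambda^M\subset C^*$.

*Case 1: there is a unit vector $d$ with $Ad\in C$ and $\langle g,d\rangle\le0$.* Let $\theta\in\Lambda^M$, $c\in C$ and $B=A+scd^{\mathrm t}$ with small $s>0$. By (8), $B^{\mathrm t}\theta\in B^{\mathrm t}C^*$. Since $Bd\in C$, we get $0\le\langle\theta,Bd\rangle\le s\langle\theta,c\rangle$. Thus, $\theta\in C^*$.

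*Case 2: $\langle g,d\rangle>0$ for all $d\ne0$ with $Ad\in C$.* Then, $0$ is the unique minimizer of $\bar P$ in $V_\delta$ for small $\delta$. As $P\to\bar P$, the feasible points $x(P)$ tend to $0$. Hence, minimizers of $P$ in $V_\delta$ exist and also tend to $0$. They are M-stationary, and by (8) they are S-stationary. Therefore, $x(P)$ minimizes $P$ in $V_\delta$ for all $P$ near $\bar P$.

Let $\theta\in\Theta^S(y)$ with $A^{\mathrm t}\theta=g$. We claim that, for all $B$ near $A$ and all $d$,

$$y+Bd\in D\ \Longrightarrow\ \langle\theta,y+Bd\rangle\ge0.\tag{9}$$

Since $\theta\perp y$, we may assume $d\ne0$. For small $t>0$, put

$$B_t=B-\frac{(\bar F(td)-tAd)\,d^{\mathrm t}}{t\|d\|^2},\qquad j=(ty,B_t,B_t^{\mathrm t}\theta).$$

Then, $B_t\to B$ and $x(P^j)=0$. The constraint mapping of $P^j$ takes the value $t(y+Bd)\in D$ at $td$. Comparing the objective values at $td$ and $0$ and letting $t\to0$ gives $\langle\theta,Bd\rangle\ge0$. This proves (9).

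Now consider

$$h(u)=\min\{\langle g,d\rangle\mid Ad+u\in D\}.$$

By homogeneity, metric regularity gives a global error bound for the system $Ad+u\in D$, uniformly in $u$. By the assumption of Case 2, feasible pairs satisfy $\|d\|\le\kappa(\|u\|+\max\{\langle g,d\rangle,0\})$ for some $\kappa$. Hence, $h$ is finite and continuous, and the minimizers exist and are locally bounded. Being the minimum of finitely many polyhedral convex functions, $h$ is piecewise affine on each line.

Let $y=Ad^0+u$ and $\theta\in\Theta^S(y)$ with $A^{\mathrm t}\theta=g$. We show that

$$h(u')+\langle\theta,u'\rangle\ge0\quad\text{for }u'\text{ near }u,\ \text{with equality at }u.\tag{10}$$

The left-hand side is the minimum of $\langle\theta,Ad+u'\rangle$ over all $d$ with $Ad+u'\in D$. Equality at $u$ follows from (9) with $B=A$.

Let $d^1$ be any minimizer for $u$. Then, $\langle\theta,z\rangle\ge0$ for all $z\in D$ near $Ad^1+u$. For $d^1=d^0$, this holds because $\theta\in T_D(y)^*$. Otherwise, apply (9) with $d=d^1-d^0$ and $B=A+(z-Ad^1-u)d^{\mathrm t}/\|d\|^2$. As $u'\to u$, minimizers for $u'$ accumulate only at minimizers for $u$. This proves (10).

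For every $u$, a minimizer $d^0$ is M-stationary for the problem defining $h(u)$. By (8), it has a multiplier $\theta$ to which (10) applies. Consequently, the slope of $h$ along a line never decreases at a breakpoint, and $h$ is convex.

Finally, let $\theta\in\Lambda^M$, say $\theta\in\Theta^S(y)$. Use (10) with $u=y$ and $d^0=0$. By convexity, the inequality holds for all $u'$. For $u'\in D$ we have $h(u')\le0$, so $\langle\theta,u'\rangle\ge0$. Thus, $\theta\in C^*$, and $\Lambda^M=\Lambda^S$ in both cases.

*Weak nondegeneracy.* Let $\theta\in\Lambda^S$ and $K=D\cap\theta^\perp$, and suppose that $\zeta\in\operatorname{conv}K\setminus K$. Let $y$ be a point of $K$ nearest to $\zeta$, and put $a=y-\zeta$. Then,

$$a\in T_K(y)^*,\qquad\langle a,y\rangle=0,\qquad\langle a,\zeta\rangle<0.$$

The cone $T_D(y)$ is the union of the cones $D_i+\mathbb Ry$ with $y\in D_i$. A generator $e$ of such a $D_i$ either satisfies $\langle\theta,e\rangle>0$ or lies in $T_K(y)$. Hence, $\theta+sa\in\Theta^S(y)\subset\Theta^M(0)$ for small $s>0$.

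Thus, $\theta+sa$ is an M-multiplier at $0$ for the problem $(\bar f+s\langle A^{\mathrm t}a,\cdot\rangle,\bar F)$. By (8), the point $0$ is S-stationary for this problem. For small $s$ it is weakly stable, and hence strongly stable. The first part of the proof gives $\theta+sa\in C^*$. This contradicts $\langle\theta+sa,\zeta\rangle<0$. ∎

The second main result follows.

**Theorem 6.6:** *Let $D$ be a finite union of convex polyhedra and let $\bar x$ be an S-stationary point of (2). With the local notation of this section, the following four conditions are equivalent:*

(i) *$\bar x$ is strongly stable, or equivalently weakly stable, as an S-stationary point.*

(ii) *$\bar x$ is weakly nondegenerate and strongly stable as an M-stationary point.*

(iii) *$\bar x$ is weakly nondegenerate, M-MFCQ holds, $\Lambda^M=\Lambda^S$, and $\bar x$ is strongly stable for the relaxed problem.*

(iv) *$\bar x$ is weakly nondegenerate, M-MFCQ holds, $\Lambda^M=\Lambda^S$, and (SO) holds.*

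**Proof:** (i) ⟹ (ii). Weak nondegeneracy follows from Lemma 6.5. Since $\Theta^M$ has a closed graph and the same cells as $\Theta^S$, Theorem 5.3 gives strong stability for $\Theta^M$.

(ii) ⟹ (iii). M-MFCQ holds by Lemma 6.4. Let $U$ be as in Lemma 6.3. For jets near $\bar j$, all multipliers of the relaxed problem lie in $U$. Hence, stationary points of the relaxed problem with such jets are M-stationary. By Lemma 4.2, (U1) and (U2) hold for $\Theta^{\mathrm{rel}}$. By Lemma 6.2, $\bar x$ is strongly stable for the relaxed problem.

To compare the multiplier sets, we shift the constraints as in [1, Theorem 4.3]. Let $\theta\in\Lambda^M$, say $\theta\in\Theta^S(y)$ with $y$ small. Then, $0$ is the unique nearby M-stationary point of $(\bar f,\bar F+y)$. It must therefore also be the stationary point of the corresponding relaxed problem. So there is $\theta'\in\Lambda^S\cap y^\perp\subset\Theta^S(y)$.

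The segment from $\theta'$ to $\theta$ lies in $\Theta^S(y)$, and $A^{\mathrm t}$ maps it to $g$. By Lemma 6.3, its intersections with the closed set $\Lambda^S$ and with the open set $U$ are equal. By connectedness, $\theta\in\Lambda^S$.

(iii) ⟹ (i). By M-MFCQ and $\Lambda^M=\Lambda^S$, all S-multipliers and all multipliers of the relaxed problem lie in $U$ for jets near $\bar j$. By Lemma 6.3, the sets $J$ belonging to $\Theta^S$ and $\Theta^{\mathrm{rel}}$ coincide near $\bar j$.

(iii) ⟺ (iv) is Lemma 6.2. ∎

**Remark 6.7:** For MPCC, the cone $D$ is a product of lines and of copies of $\{(y_1,y_2)\mid\min\{y_1,y_2\}=0\}$, one for each bi-active index. The set $D\cap\theta^\perp$ is convex if and only if no bi-active pair of multipliers equals $(0,0)$. Thus, Definition 6.1 reduces to weak nondegeneracy in the sense of [1]. Moreover, $T(\theta)$ is the tangent space used there, and the first requirement in (SO)(a) is the failure of MPCC-LICQ. Hence, Theorem 6.6 contains [1, Theorem 5.2] and the equivalence of (i)–(iii) in [1, Theorem 5.4]. The other two conditions of that theorem are reformulations in terms of basic Lagrange vectors.

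For a bi-active vanishing constraint $y_1\ge0$, $y_1y_2\le0$, weak nondegeneracy requires the multiplier of $y_1$ to be positive. For a bi-active switching constraint $y_1y_2=0$, it always fails. Therefore, an S-stationary point with a bi-active switching constraint is never strongly stable as an S-stationary point.
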